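# Can MCMC Beat Nesterov Acceleration?

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the optimal rate at which a first-order method on the space of probability measures can minimize the Kullback-Leibler (KL) divergence to a smooth log-concave target. If the potential is $L$-smooth and the target has second moment at most $D^2$, the optimal number of iterations is $\min\{\sqrt{LD^2/\epsilon},\,(LD^2)^{1/4}\}$. Thus Nesterov's rate $LD^2/k^2$ is optimal until $k\approx(LD^2)^{1/4}$ and not afterwards, whereas for optimization it is optimal for every $k$. The algorithm that attains this rate uses unrestricted computation. We also give a polynomial-time particle algorithm that reaches high accuracy in $\widetilde O((LD^2)^{1/3})$ rounds of gradient queries.

## 1 Introduction

Nesterov's method minimizes an $L$-smooth convex function with error $O(LD^2/k^2)$ after $k$ iterations, where $D$ is the initial distance to a minimizer [17]. In high dimension no first-order method does better [16]. This remains essentially true when each iteration may evaluate polynomially many gradients [9].

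Ma et al. [15] treated Markov chain Monte Carlo (MCMC) as the minimization of KL divergence over probability measures, and identified underdamped Langevin dynamics as the counterpart of Nesterov's method. Recent work has confirmed this picture. In continuous time, Lu [14] proved the square-root speed-up in KL divergence, and Borkowski and Nüsken [4] obtained the $1/t^2$ rate for log-concave targets. Chen et al. [7] obtained the square root of the condition number in discrete time, from a warm start.

Ma et al. also observed that MCMC lacked lower bounds that characterize acceleration. A method that updates a whole distribution at each iteration is a parallel algorithm. For such algorithms, upper bounds nearly linear in the condition number are known [3], as are lower bounds in terms of dimension and accuracy [10, 21]. These results leave a basic question open: in the smooth convex setting, is Nesterov's rate the best possible on the space of probabilities?

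We show that it is not, and we find the optimal rate. With $\Lambda=LD^2$, the number of iterations needed for error $\epsilon$ is as follows, up to logarithmic factors (see Theorems 1–3).

| Problem | Upper bound | Lower bound |
|---|---|---|
| Optimization | $\sqrt{\Lambda/\epsilon}$ | $\sqrt{\Lambda/\epsilon}$ |
| Sampling, oracle on measures | $\min\{\sqrt{\Lambda/\epsilon},\Lambda^{1/4}\}$ | $\min\{\sqrt{\Lambda/\epsilon},\Lambda^{1/4}\}$ |
| Sampling, polynomial-time particles | $\min\{\sqrt{\Lambda/\epsilon},\Lambda^{1/3}\}$ | $\min\{\sqrt{\Lambda/\epsilon},\Lambda^{1/4}\}$ |

For comparison, an underdamped particle with step size $1/\sqrt L$ needs about $\Lambda^{1/2}$ steps to cross a one-dimensional target of width $D$. Our bounds count iterations, not total gradient evaluations. We do not close the gap in the last row.

Several ingredients come from earlier work.

- The $\Lambda^{1/4}$ algorithm uses Gaussian cooling [8, 12] and tangent-plane envelopes, as in adaptive rejection sampling [11]. Its new step stops errors from accumulating during cooling.
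- The $\Lambda^{1/3}$ algorithm uses Parisi–Sourlas dimensional reduction [1, 18], restricted Gaussian sampling [13], and acceleration with reweighted samples and ball oracles [5, 6]. Its new step is a multiscale decomposition whose cost depends only on $\Lambda$.
- The lower bound combines a chain with dead zones [20] and a masking wall [5] with a confinement designed to keep the second moment small.

## 2 Preliminaries

We state our assumptions, reduce KL convergence to a weaker guarantee, and define the two models of computation.

### 2.1 Problem setting

The target is $p^*\propto e^{-U}$ on $\mathbb R^d$. We make the following assumptions, with $L$ and $D$ known.

**A1.** $U$ is convex.

**A2.** $\nabla U$ is $L$-Lipschitz.

**A3.** $\mathbb E_{p^*}|\theta|^2\le D^2$.

Assumption A3 says that the target is within Wasserstein-2 distance $D$ of the point mass at the origin. We write $C,c$ for positive universal constants. The notation $\widetilde O$ hides a fixed power of $\ln(2+\Lambda+1/\epsilon)$. In proving upper bounds we rescale so that $L=1$, and we assume $D\ge2$.

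Call a convex function $V$ *admissible with radius $D$* if $\nabla V$ is 2-Lipschitz and $p_V\propto e^{-V}$ has second moment at most $D^2$. Integration by parts gives $\mathbb E\nabla V=0$, $\mathbb E\langle\nabla V,\theta\rangle=d$ and $\mathbb E|\nabla V|^2\le2d$. These facts and Borell's lemma yield

$$
d\le2D^2,\qquad |\nabla V(0)|\le2D,\qquad \big(\mathbb E_{p_V}|\theta|^q\big)^{1/q}\le CqD\quad(q\ge1). \tag{1}
$$

For $\lambda\in[0,1]$, let $U_\lambda=U+\frac\lambda2|\cdot|^2$ and $p_\lambda\propto e^{-U_\lambda}$. Tilting by a decreasing function of $|\theta|$ lowers the second moment, so $U_\lambda$ is admissible with radius $D$. Jensen's inequality gives $p_\lambda\le e^{\lambda D^2/2}p^*$. Hence

$$
\mathrm{KL}(p\|p^*)\le\mathrm{KL}(p\|p_\lambda)+\tfrac12\lambda D^2,\qquad \mathrm{TV}(p_\lambda,p^*)\le\tfrac12\lambda D^2. \tag{2}
$$

### 2.2 KL divergence and weaker notions of closeness

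Two laws are *$\eta$-close* if some coupling satisfies $\mathbb P(|\theta-\theta'|>\eta)\le\eta$. This holds in particular when their total variation distance is at most $\eta$.

**Lemma 1.** *Let $V$ be admissible with radius $D\ge 2$, and let $p$ be $\eta$-close to $p_V$, where $\eta\le1$. Project a sample of $p$ onto the centered ball of radius $\eta^{-1/4}$ and add $\mathcal N(0,\eta^{1/4}I)$ noise. The resulting law $p'$ satisfies $\mathrm{KL}(p'\|p_V)\le CD^4\eta^{1/4}$.*

The proof is in Appendix A.

### 2.3 Oracles on the space of probabilities

A *particle algorithm* is a randomized algorithm that evaluates $(U,\nabla U)$ at $Q$ points in each round. The points may depend on all earlier rounds. The algorithm outputs one point, and we measure the KL divergence of its law.

The Wasserstein gradient of the KL divergence at $\mu$ is $\nabla U+\nabla\ln\mu\in L^2(\mu)$. First-order information at $\mu$ therefore describes $U$ where $\mu$ has mass. The resolution must be finite, since otherwise one query with full support would reveal the target.

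**Definition.** A *$\delta$-oracle* takes a probability measure $\mu$. It returns a pair of measurable functions that equals $(U,\nabla U)$ outside an undisclosed set of $\mu$-measure at most $\delta$. An algorithm chooses its queries deterministically from previous answers, with unrestricted computation, and outputs a probability measure. It must succeed for all valid answers.

**Lemma 2.** *The output law of a particle algorithm with $k$ rounds of $Q$ queries can be reproduced to total variation error $kQ\delta$ with $k$ calls to a $\delta$-oracle.*

*Proof.* Run the particle algorithm with the oracle's $i$-th answer in place of $(U,\nabla U)$ in round $i$. To obtain that answer, submit the average of the laws of the $Q$ points queried in round $i$ of this run. The run agrees with the true one unless some point falls in an exceptional set. That event has probability at most $kQ\delta$. ∎

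## 3 Beyond Accelerated Gradient Descent

We first obtain Nesterov's rate in discrete time. We then describe two ways to improve on it.

### 3.1 Accelerated gradient descent on a lattice of particles

Let $\mathbb T$ be the periodic $n\times n$ square lattice with mesh $h$. Give each site $a$ a particle $x_a\in\mathbb R^d$ and an independent standard Gaussian vector $\xi_a$. For a potential $V$, define

$$
\mathcal E_V(x)=\frac12\sum_{a\sim b}|x_a-x_b|^2+\sum_a\Big(h^2V(x_a)-\sqrt{4\pi}\,h\langle\xi_a,x_a\rangle\Big),
$$

where the first sum is over edges. Suppose that $V$ is $m$-strongly convex with $\kappa m$-Lipschitz gradient. Then $\mathcal E_V$ is 1-strongly convex and $\kappa$-smooth in the norm

$$
\|u\|_m^2=\sum_{a\sim b}|u_a-u_b|^2+mh^2\sum_a|u_a|^2 .
$$

Its minimizer $x^V$ solves

$$
-\Delta_hx+\nabla V(x)=\zeta,\qquad \zeta_a=\sqrt{4\pi}\,\xi_a/h, \tag{3}
$$

where $(\Delta_hx)_a=h^{-2}\sum_{b\sim a}(x_b-x_a)$. The next proposition is a quantitative lattice form of the Parisi–Sourlas identity.

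**Proposition 3.** *Let $\bar h=h\sqrt m\le1/2$ and $n\bar h\ge C\ln(1/\bar h)$. For every site $a$ and every $q\ge2$,*

$$
W_q\big(\mathrm{Law}(x^V_a),p_V\big)\le C\kappa^3\sqrt{qd/m}\;\bar h^{1/3}.
$$

We also need two properties of the lattice. The *box of radius $s$* about $a$, where $s$ is a multiple of $h$, has interior $\{b:|b-a|_\infty<s\}$ and boundary $\{b:|b-a|_\infty=s\}$.

**Lemma 4.** *Assume the conditions of Proposition 3.*

*(a) Every field $u$ satisfies $\max_a|u_a|\le C\sqrt{\ln n}\,\|u\|_m$.*

*(b) In the interior of the box of radius $s$ about $a$, let $x$ solve (3), and let $y$ solve (3) with $\zeta+\varrho$ in place of $\zeta$. Then*

$$
|x_a-y_a|\le\frac1m\max_{\rm interior}|\varrho_b|+4e^{-s\sqrt m/2}\max_{\rm boundary}|x_b-y_b|.
$$

*For random fields, the same bound holds with each $|\cdot|$ replaced by its $L^q$ norm.*

Both results are proved in Appendix B. They give an accelerated sampler.

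**Proposition 5.** *Let $V$ be admissible with radius $D\ge2$ and $m$-strongly convex, and let $m,\eta\in(0,1]$. A particle algorithm attains $\mathrm{KL}(p\|p_V)\le\eta$ in $O\big(m^{-1/2}\ln\frac D{m\eta}\big)$ rounds, with work polynomial in $D/(m\eta)$.*

*Proof.* Take $h$ to be a large fixed power of $m\eta/D$, and take $n=\lceil h^{-2}\rceil$. Run Nesterov's method [17] on $\mathcal E_V$ in the norm $\|\cdot\|_m$, starting from zero. Each iteration uses one round of $n^2$ queries and one linear solve. The squared error after $t$ iterations is at most $C\kappa e^{-t/\sqrt\kappa}\|x^V\|_m^2$, where $\kappa=2/m$.

The norm $\|x^V\|_m$ is at most the dual norm of $\nabla\mathcal E_V(0)$, whose second moment is polynomial by (1). By Lemma 4(a) and Proposition 3, the stated number of iterations brings a fixed particle within any prescribed inverse-polynomial $W_2$ distance of $p_V$. Markov's inequality and Lemma 1 finish the proof. ∎

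### 3.2 Annealing with an optimistic convex model

After $\widetilde O(k)$ iterations we can sample $p_\lambda$ for $\lambda=k^{-2}$. The next lemma joins this distribution to the target by about $D/k$ overlapping steps. If each step costs one iteration, the total $k+D/k$ is smallest at $k=\sqrt D=\Lambda^{1/4}$.

**Lemma 6.** *Let $\lambda,\eta\in(0,1]$, $q=\lceil\log_2(4/\eta)\rceil$, and*

$$
\lambda'=\lambda-\frac1{2q}\min\{\lambda,\sqrt\lambda/D\}. \tag{4}
$$

*Then $p_{\lambda'}(E)\le2p_\lambda(E)+\eta$ for every measurable set $E$.*

Reweighting alone does not suffice, because the mass that we miss could double at each step. We must recover that mass without spending iterations on mixing. Convexity allows this: tangent planes on a set of nearly full measure leave room for very little additional mass.

**Lemma 7.** *Let $V$ be admissible with radius $D$, and let $p_V(A^c)\le4\eta\le1/2$. Suppose that a continuous function $W$ lies above the tangent plane of $V$ at each point of $A$. If $\mathbb B$ is the centered ball of radius $R\ge D$, then*

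$$
\int_{\mathbb B}e^{-W}\le e^{CRD\sqrt\eta}\int e^{-V}.
$$

Both lemmas are proved in Appendix C. They lead to the following algorithm. In it, $\mathbb B$ has radius $CD\ln(1/\eta)$, chosen using (1) so that $p_\lambda(\mathbb B^c)\le\eta/2$ for all $\lambda$.

> **Algorithm 1: Optimistic annealing**
>
> Set $\lambda=1/D$. Obtain $\mu$ with $\mathrm{TV}(\mu,p_\lambda)\le\eta$ from Proposition 5 and Lemma 2. While $\lambda>\eta/D^2$:
>
> 1. Replace $\lambda$ by $\lambda'$ from (4).
> 2. Query the oracle at $\mu$, and add $(\frac\lambda2|\theta|^2,\lambda\theta)$ to its answer. Let $\mathcal V$ be the set of differentiable convex $W$ for which $(W,\nabla W)$ equals this pair outside a set of $\mu$-measure at most $\delta$.
> 3. Set $\rho=\mathbf 1_{\mathbb B}e^{-W}$ for any $W\in\mathcal V$. While some $W\in\mathcal V$ satisfies $\int_{\mathbb B}\max(\rho,e^{-W})>(1+\eta/4)\int\rho$, replace $\rho$ by $\mathbf 1_{\mathbb B}\max(\rho,e^{-W})$.
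> 4. Set $\mu=\rho/\int\rho$.

### 3.3 Long steps via reweighting

Step 3 of Algorithm 1 is not efficient. For a polynomial-time algorithm we use reweighting differently. Define

$$
\bar p=p^**\mathcal N(0,I),\qquad \bar U=-\ln\bar p,\qquad \nu_y(\theta)\propto e^{-U(\theta)-|\theta-y|^2/2}.
$$

Then $\nabla\bar U(y)=y-\mathbb E_{\nu_y}\theta$ and $0\preceq\nabla^2\bar U(y)=I-\mathrm{Cov}(\nu_y)\preceq I$. Thus $\bar U$ satisfies A1–A3 with constants $1$ and $2D$. Since $\nu_{y+v}\propto e^{\langle v,\theta\rangle}\nu_y$, samples from $\nu_y$ describe $\nabla\bar U$ on a whole unit ball.

**Lemma 8.** *Let $\alpha\le1/D$ and $|y|\le1/\alpha$. After $O(\ln(1/\alpha))$ rounds, we can estimate $\nabla\bar U$ at up to $1/\alpha$ adaptively chosen points within distance one of $y$, with no further queries. All errors are at most $\alpha$ with probability at least $1-\alpha$. The work is polynomial in $1/\alpha$. Moreover, $\mathrm{TV}(\nu_y,\nu_{y'})\le|y-y'|/2$ for all $y,y'$.*

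For a function $F$, a *probe of radius $r$* provides approximate gradients throughout a chosen ball of radius $r$. The next lemma is a version of ball acceleration [6] that tolerates inexact gradients.

**Lemma 9.** *Let $F$ be 1-strongly convex and $\kappa$-smooth on a Euclidean space, with $\|\nabla F(0)\|\le R$. Let $0<\gamma\le r\le1\le R$ and $N=2\kappa R/\gamma$. A point within $\gamma$ of the minimizer can be found with $O((R/r)^{2/3}\ln^2N)$ probes of radius $r$ and accuracy $N^{-C}$. The probe centers have norm $O(R)$, and the number of gradient evaluations is polynomial in $N$.*

Both lemmas are proved in Appendix D. By Lemma 4(a), a ball of radius $c/\sqrt{\ln n}$ in the lattice norm moves every particle by at most one. Applying Lemma 8 at each site therefore gives a probe for the lattice energy.

## 4 Optimal Convergence Rates

Throughout this section, $0<\epsilon\le\Lambda$.

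**Theorem 1.** *Assume A1–A3 and $\delta\le(2+\Lambda+1/\epsilon)^{-C}$. There is an algorithm that outputs $p$ with $\mathrm{KL}(p\|p^*)\le\epsilon$ after*

$$
\widetilde O\big(\min\{\sqrt{\Lambda/\epsilon},\ \Lambda^{1/4}\}\big)
$$

*calls to a $\delta$-oracle.*

**Theorem 2.** *Assume A1–A3. There is a particle algorithm whose output law satisfies $\mathrm{KL}(p\|p^*)\le\epsilon$ after*

$$
\widetilde O\big(\min\{\sqrt{\Lambda/\epsilon},\ \Lambda^{1/3}\}\big)
$$

*rounds. Its numbers of gradient queries, Gaussian draws and arithmetic operations are polynomial in $\Lambda$ and $1/\epsilon$.*

**Theorem 3.** *Let $\delta\in(0,1/2]$, and let $k\ge1$ be an integer with $k^4\ln(2k/\delta)\le c\Lambda$. There is a dimension $d$ with the following property. For every algorithm making fewer than $k$ calls to a $\delta$-oracle, some target satisfying A1–A3 and some valid answers force*

$$
\mathrm{KL}(p\|p^*)\ge c\Lambda/k^2 .
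$$

*With $\delta=1/(4kQ)$, the same bound holds for particle algorithms with fewer than $k$ rounds of $Q$ queries.*

For inverse-polynomial $\delta$, Theorems 1 and 3 match up to logarithmic factors for every $\epsilon$.

The bound $\widetilde O(\sqrt{\Lambda/\epsilon})$ in Theorem 2 follows from (2) and Proposition 5, applied to $U_\lambda$ with $\lambda=\epsilon/D^2$. Lemmas 2 and 1 transfer it to Theorem 1. The rest of this section proves the other bounds. For the upper bounds, fix $\eta=(\min\{\epsilon,1\}/D)^{C_0}$, where $C_0$ is a sufficiently large constant.

### 4.1 Convergence of optimistic annealing

The main step is to show that one oracle call resets the missing mass.

**Proposition 10.** *Let $\eta\le cD^{-6}$ and $\delta\le\eta^2/60$. Suppose that after Step 1 of Algorithm 1,*

$$
p_\lambda(E)\le4\mu(E)+3\eta\quad\text{for all }E. \tag{5}
$$

*Then Step 3 terminates, and the new measure $\mu'$ satisfies*

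$$
p_\lambda(E)\le2\mu'(E)+\eta\quad\text{for all }E,\qquad \mathrm{TV}(\mu',p_\lambda)\le CD^2\eta^{1/3}. \tag{6}
$$

*Proof.* Write $V=U_\lambda$ and $Z=\int e^{-V}$, and note that $V\in\mathcal V$. Suppose that Step 3 has selected $W_1,\dots,W_j$, where $j\le j_*=\lceil12/\eta\rceil+1$. Let $\rho_j$ be the current envelope.

Let $A$ be the set where all of $W_1,\dots,W_j$ agree with $V$ in value and gradient. Then $\mu(A^c)\le(j+1)\delta\le\eta/4$, so (5) gives $p_\lambda(A^c)\le4\eta$. By convexity, $\min_iW_i$ lies above the tangent plane of $V$ at every point of $A$. Also $\rho_j=e^{-V}$ on $A\cap\mathbb B$. Lemma 7 therefore gives

$$
(1-5\eta)Z\le\int\rho_j\le(1+CD^2\eta^{1/3})Z\le2Z. \tag{7}
$$

If $j$ reached $j_*$, we would have $\int\rho_j\ge(1+\eta/4)^{12/\eta}\int\rho_1\ge4(1-5\eta)Z$, contradicting (7). Hence the loop stops earlier, at an envelope $\rho$ satisfying (7).

Now apply the stopping condition to the true potential $V$:

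$$
\int_{\mathbb B}(e^{-V}-\rho)_+\le\frac\eta4\int\rho\le\frac\eta2Z.
$$

It follows that

$$
p_\lambda(E)\le Z^{-1}\int_E\rho+\frac\eta2+p_\lambda(\mathbb B^c)\le2\mu'(E)+\eta.
$$

Finally, (7) gives $\mu'\ge p_\lambda/(1+CD^2\eta^{1/3})$ on $A\cap\mathbb B$. This set has $p_\lambda$-measure at least $1-5\eta$, which proves the total variation bound. ∎

*Proof of Theorem 1.* The inequality $p_\lambda(E)\le2\mu(E)+\eta$ holds initially. Lemma 6 turns it into (5), and Proposition 10 restores it. It therefore holds after every iteration. At termination, (6) and (2) give $\mathrm{TV}(\mu,p^*)\le CD^2\eta^{1/3}$. Lemma 1 then gives KL error at most $\epsilon$.

Initialization takes $\widetilde O(\sqrt D)$ calls. While $\lambda\ge D^{-2}$, each iteration decreases $\sqrt\lambda$ by at least $1/(4qD)$, so there are $O(q\sqrt D)$ such iterations. Afterwards each iteration multiplies $\lambda$ by $1-1/(2q)$, which gives $O(q^2)$ more. The total is $\widetilde O(\sqrt D)=\widetilde O(\Lambda^{1/4})$. ∎

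### 4.2 Convergence of the particle algorithm

We halve the regularization $\lambda$ repeatedly, keeping the lattice noise fixed. Halving $\lambda$ changes the minimizing field by about $\lambda D^2$ per unit area in squared norm. Each particle is essentially determined by a box of area about $1/\lambda$. These factors cancel, so every stage consists of problems whose solutions lie within distance $\widetilde O(D)$ of their starting points.

*Proof of Theorem 2.* Put $\ell=\ln(D/\eta)$. In this proof, "polynomial" refers to $D/\eta$.

**Setup.** Let $\lambda_j=2^{-j}$ for $0\le j\le J$, where $J=O(\ell)$ is the first index with $\lambda_J\le\eta/D^2$. Let $V_j=\bar U+\frac{\lambda_j}2|\cdot|^2$. Choose $h$ inverse-polynomially small and $n=\lceil h^{-2}\rceil$, so that Proposition 3 applies to every $V_j$ with error at most $\sqrt q\,\eta^2$. Write $x^j=x^{V_j}$, using the same noise for all $j$.

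By (1) and Proposition 3, $\|x_a^j\|_{L^q}\le CqD$. Take $q=C\ell$ and apply Markov's inequality and a union bound. With probability at least $1-\eta$,

$$
\max_{a,j}|x_a^j|\le M:=CD\ell. \tag{8}
$$

On this event we compute fields $\hat x^j$ such that

$$
\max_a|\hat x^j_a-x^j_a|\le\gamma:=\lambda_J/n. \tag{9}
$$

All gradients of $\bar U$ come from Lemma 8, with a sufficiently small inverse-polynomial $\alpha$. We use that lemma polynomially many times, so all its estimates are accurate with probability at least $1-\eta$. If the algorithm ever exceeds the size or work bounds below, it stops and outputs zero.

**Stage zero.** The energy $\mathcal E_{V_0}$ has condition number two, and $\|x^0\|_1\le3nM$. Gradient descent in $\|\cdot\|_1$ with step $1/2$ halves the error at each step, up to the gradient error. It reaches (9) in $O(\ell)$ steps.

**Stage $j\ge1$.** Write $\lambda=\lambda_j$, and let $s$ be $C\ell/\sqrt\lambda$ rounded up to a multiple of $h$. For small enough $h$, boxes of radius $s$ fit in $\mathbb T$. For every site $a$, in parallel, we minimize

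$$
F_a(u)=\mathcal E_{V_j}(\hat x^{j-1}+u)
$$

over fields $u$ supported in the interior of the box of radius $s$ about $a$. We then set $\hat x_a^j=\hat x_a^{j-1}+u_a$.

The function $F_a$ is 1-strongly convex and $(2/\lambda)$-smooth in $\|\cdot\|_\lambda$. Since $\lambda_{j-1}=2\lambda$, the derivative of $\mathcal E_{V_j}$ at the exact field $x^{j-1}$ is

$$
u\mapsto-\lambda h^2\sum_b\langle x_b^{j-1},u_b\rangle.
$$

The box has at most $(2s/h)^2$ interior sites. By Cauchy–Schwarz, this functional has norm at most $2s\sqrt\lambda\,M$ on fields supported there. Replacing $x^{j-1}$ by $\hat x^{j-1}$ changes it by at most $(2/\lambda)\cdot3n\gamma\le6$. Hence

$$
\|\nabla F_a(0)\|_\lambda\le R:=CD\ell^2 .
$$

This bound does not depend on $j$.

By Lemmas 4(a) and 8, a probe for $F_a$ of radius $r=c/\sqrt{\ln n}$ takes $O(\ell)$ rounds. Its error is at most $2s\alpha/\sqrt\lambda$. Apply Lemma 9 with target accuracy $r\gamma/2$. Its probe centers are polynomially bounded, as Lemma 8 requires. In $\widetilde O(D^{2/3})$ rounds we obtain the minimizer of $F_a$ to within $\gamma/2$ at every site.

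The exactly minimizing field and $x^j$ solve the same equation (3) inside the box. On the boundary they differ by at most $2M+1$. By Lemma 4(b), they differ at $a$ by at most

$$
4e^{-s\sqrt\lambda/2}(2M+1)\le\gamma/2 .
$$

This proves (9) for stage $j$.

**Output.** Let $y=\hat x^J_a$ for a fixed site $a$. By (9), Proposition 3, and (2) applied to $\bar U$, the law of $y$ is $C\eta$-close to $\bar p$. Use Proposition 5 to sample $\nu_y$ to total variation error $\eta$. Since $\int\nu_y\,\bar p(y)\,dy=p^*$, the last claim of Lemma 8 shows that the result is within $C\eta$ of $p^*$ in total variation. Lemma 1 gives KL error at most $\epsilon$.

There are $O(\ell)$ stages. The total is $\widetilde O(D^{2/3})=\widetilde O(\Lambda^{1/3})$ rounds, with polynomial work. ∎

### 4.3 The lower bound

We hide a chain of $k$ directions inside a Gaussian. Along the hidden directions the confinement grows only linearly once $|z_i|>1$. Springs of stiffness $k$ can then move each hidden coordinate a distance of order $k$.

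*Proof of Theorem 3.* Set

$$
R=40k^{3/2},\qquad d=\lceil16R^2\ln(2k^2/\delta)\rceil,
$$

and let $\beta\ge32d/R^2$, to be fixed at the end.

**The potential.** For orthonormal $u_1,\dots,u_k$, write $z_i=\langle u_i,\theta\rangle$. Define

$$
U_0(\theta)=\frac12|\theta|^2-\frac12\sum_{i\le k}(|z_i|-1)_+^2+\frac k2\Big[(10k-z_1)_+^2+\sum_{i<k}(z_i-z_{i+1}-2)_+^2\Big].
$$

The first two terms equal $\frac12|\theta_\perp|^2+\sum_i\varphi(z_i)$. Here $\theta_\perp$ is the component orthogonal to the $u_i$, and $\varphi$ is the convex Huber function, which satisfies $(|z|-\frac12)_+\le\varphi(z)\le|z|$. Thus $U_0$ is convex and $6k$-smooth, with $|\nabla U_0(0)|=10k^2$ and

$$
0\le U_0(\theta)\le4k(|\theta|^2+R^2). \tag{10}
$$

Let $U_1(\theta)=16k(|\theta|^2-R^2)$ and $w=4kR^2$, and set

$$
U=\beta S(U_0,U_1),\qquad S(a,b)=\max(a,b)+\frac{(w-|a-b|)_+^2}{4w}.
$$

The function $S$ is convex and nondecreasing in each argument, so $U$ is convex. We have $U\ge\beta U_0$ everywhere. By (10), $U=\beta U_0$ for $|\theta|\le R/2$, and $U=\beta U_1$ for $|\theta|\ge2R$.

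The gradient of $U$ is $\beta(\sigma\nabla U_0+(1-\sigma)\nabla U_1)$, where $\sigma\in[0,1]$ is a $1/(2w)$-Lipschitz function of $U_0-U_1$. On $|\theta|\le2R$, both $\nabla U_0$ and $\nabla U_1$ have norm at most $CkR$. Hence $U$ is $C\beta k$-smooth.

For the second moment, use $\mathbb E_{p^*}\langle\nabla U,\theta\rangle=d\le\beta R^2$. The integrand equals $32\beta k|\theta|^2$ outside the ball of radius $2R$, and is at least $-C\beta kR^2$ inside it. Therefore $\mathbb E_{p^*}|\theta|^2\le CR^2\le Ck^3$.

**Location of the mass.** If $z_k\le0$, the arguments of the $k$ positive parts in the square brackets sum to at least $8k$. By Cauchy–Schwarz, the last term of $U_0$ is then at least $32k^2$. Also $\int e^{-\beta\varphi}\le4$.

On the unit cube $\{|z_i-(10k-2i)|\le1/2\text{ for all }i\}$, we have $|z|\le R/4$ and $U_0\le\frac12|\theta_\perp|^2+15k^2$. Under $\mathcal N(0,I/\beta)$, the event $|\theta_\perp|\le R/4$ has probability at least $1/2$, by our condition on $\beta$. Comparing the two integrals gives

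$$
p^*(z_k\le0)\le2\cdot4^ke^{-17\beta k^2}\le e^{-14\beta k^2}. \tag{11}
$$

**The adversary.** We may assume that there are exactly $k-1$ queries $\mu_1,\dots,\mu_{k-1}$. Choose $u_i$ after query $i$, and choose $u_k$ after the output. Each $u_i$ is orthogonal to its predecessors and satisfies

$$
\mu_j\big(|\theta|\le2R,\ |\langle u_i,\theta\rangle|>1\big)\le\delta/k \tag{12}
$$

for every query $\mu_j$ made so far. Such a vector exists. Indeed, for a uniformly random unit vector in the orthogonal complement, the left sides of (12) have expected sum at most $2ke^{-d/(16R^2)}\le\delta/k$.

To answer query $i$, delete from $U_0$ every summand that involves $z_{i+1},\dots,z_k$. Form the corresponding potential, and return it with its gradient. The truncated function still satisfies (10), so the answer is correct wherever $|\theta|\ge2R$. It is also correct wherever $|z_j|\le1$ for all $j\ge i$, because the deleted terms and their gradients vanish there. By (12), the answer is valid.

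Finally, choose the sign of $u_k$ so that the output satisfies $p(z_k\le0)\ge1/2$. For a particle algorithm, apply this construction to its simulation from Lemma 2. Its true output then satisfies $p(z_k\le0)\ge1/4$. In both cases, (11) and data processing give

$$
\mathrm{KL}(p\|p^*)\ge\tfrac14\cdot14\beta k^2-\ln2\ge\beta k^2.
$$

The product of the smoothness and second-moment bounds is $C\beta k^4$. Take $\beta=\Lambda/(Ck^4)$, which is allowed by the hypothesis on $k$. Rescaling $\theta$ then matches $L$ and $D$ separately. ∎

## 5 Discussion

Nesterov's rate describes optimal sampling for the first $\Lambda^{1/4}$ iterations, up to logarithmic factors. A polylogarithmic multiple of that number already gives high accuracy.

The construction in Section 4.3 shows where sampling departs from optimization. For every $\beta>0$, its minimizer has norm at most $2R$, and every point with $z_k\le0$ has optimality gap at least $17\beta k^2$. So, under the same oracle, Nesterov's rate is optimal for optimization at every $k$. For sampling, a small $\beta$ lets the target spread through the many dimensions that hide the chain, and its second moment grows.

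The exponent $1/4$ is also attainable with ordinary queries when $U$ belongs to a known finite family $\mathcal H$. Query $\lceil\delta^{-1}\ln(|\mathcal H|/\delta)\rceil$ independent samples from $\mu$, and return any member of $\mathcal H$ consistent with the answers. By a union bound, this implements a $\delta$-oracle with probability at least $1-\delta$. Potentials with descriptions of polynomial length can therefore be sampled in $\widetilde O(\Lambda^{1/4})$ rounds of polynomially many queries, although the computation remains unrestricted.

For polynomial-time algorithms on the full class, the optimal exponent lies between $1/4$ and $1/3$. Determining it is open. So is the number of particles needed to beat $\Lambda^{1/2}$: our polynomial has large degree, and we have not tried to reduce it.

## A Conversion to KL Divergence

*Proof of Lemma 1.* Let $\Pi$ be the projection and $\mu=\Pi_\#p$. Couple $\theta\sim p_V$ and $\theta'\sim p$ as in the definition of closeness. Then

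$$
\mathbb E|\Pi\theta'-\Pi\theta|^2\le\eta^2+4\sqrt\eta,\qquad \mathbb E|\Pi\theta-\theta|^2\le\sqrt\eta\,\mathbb E|\theta|^4.
$$

By (1), $W_2^2(\mu,p_V)\le CD^4\sqrt\eta$.

Put $\sigma^2=\eta^{1/4}$ and $g=\mathcal N(0,\sigma^2I)$. Convexity of $V$ gives $(p_V*g)/p_V\le e^{\sigma^2|\nabla V|^2/2}$. Joint convexity of the KL divergence gives $\mathrm{KL}(\mu*g\|p_V*g)\le W_2^2(\mu,p_V)/(2\sigma^2)$. Therefore

$$
\mathrm{KL}(\mu*g\|p_V)\le\frac{W_2^2(\mu,p_V)}{2\sigma^2}+\frac{\sigma^2}2\,\mathbb E_{\mu*g}|\nabla V|^2\le CD^4\eta^{1/4},
$$

where we used $|\nabla V(\theta)|\le2D+2|\theta|$. ∎

## B The Lattice Representation

*Proof of Lemma 4.* (a) By Cauchy–Schwarz, $|u_a|^2/\|u\|_m^2$ is at most a diagonal entry of the inverse of the matrix defining the norm. In the Fourier basis, that entry is

$$
\frac1{n^2}\sum_{j\in(\mathbb Z/n)^2}\frac1{\bar h^2+4\sin^2(\pi j_1/n)+4\sin^2(\pi j_2/n)}\le\frac1{(n\bar h)^2}+C\ln n .
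$$

(b) Subtract the two equations at an interior site $b$, and take the inner product with $x_b-y_b$. Strong convexity shows that $N_b=|x_b-y_b|$ satisfies

$$
(m+4h^{-2})N_b\le h^{-2}\sum_{b'\sim b}N_{b'}+|\varrho_b|. \tag{13}
$$

For random fields, Minkowski's inequality gives (13) for the $L^q$ norms.

Place $a$ at the origin and let

$$
\psi_b=\frac{\cosh(\sqrt m\,b_1/2)+\cosh(\sqrt m\,b_2/2)}{\cosh(\sqrt m\,s/2)} .
$$

Then $(m-\Delta_h)\psi\ge0$, $\psi\ge1$ on the boundary, and $\psi_0\le4e^{-s\sqrt m/2}$. The discrete maximum principle gives $N\le m^{-1}\max|\varrho|+\psi\max_{\rm boundary}N$. ∎

For Proposition 3 we use the following case of a theorem of Albeverio, De Vecchi and Gubinelli [1, Theorem 4 of the arXiv version], with their field multiplied by $\sqrt{4\pi}$.

**Fact 1.** *Let $f:\mathbb R^d\to\mathbb R$ be smooth, convex and bounded below, with bounded Hessian. Let $\mathcal W$ be $\mathbb R^d$-valued white noise on $\mathbb R^2$. The equation*

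$$
(1-\Delta)\Phi+\nabla f(\Phi)=\sqrt{4\pi}\,\mathcal W
$$

*has a continuous solution such that, for every $z\in\mathbb R^2$, the density of $\Phi(z)$ is proportional to $e^{-|\theta|^2/2-f(\theta)}$.*

*Proof of Proposition 3.* We may assume that $V$ is smooth. Indeed, Gaussian mollification preserves the curvature bounds. As its width tends to zero, the gradients converge uniformly, so both laws in the statement converge in $W_q$.

Translating $x$ and substituting $(x,h)\mapsto(\sqrt m\,x,\sqrt m\,h)$, we may also assume $m=1$ and $\nabla V(0)=0$. Apply Fact 1 to $f=V-\frac12|\cdot|^2$, and put $g=\nabla f(\Phi)$. Strong log-concavity gives

$$
\|\Phi(z)\|_{L^q}\le C\sqrt{qd},\qquad\|g(z)\|_{L^q}\le C\kappa\sqrt{qd}.
$$

In particular, $\Phi$ and $g$ are almost surely tempered distributions. Hence

$$
\Phi=G*(\sqrt{4\pi}\,\mathcal W-g), \tag{14}
$$

where $G$ is the Green function of $1-\Delta$.

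**Comparison of Green functions.** Let $G_h$ solve $(1-\Delta_h)G_h=h^{-2}\mathbf 1_{\{0\}}$ on $h\mathbb Z^2$. Extend it to be constant on the square cell centered at each site. Both $G$ and $G_h$ are probability densities with second moment at most $C$. Their Fourier transforms are

$$
\hat G(k)=\frac1{1+|k|^2},\qquad \hat G_h(k)=\frac{\chi(k)}{1+\omega(k)},
$$

where

$$
\omega(k)=\frac4{h^2}\sum_i\sin^2\frac{hk_i}2,\qquad\chi(k)=\prod_i\frac{\sin(hk_i/2)}{hk_i/2}.
$$

On $\Omega=[-\pi/h,\pi/h]^2$ we have

$$
\omega\ge c|k|^2,\qquad \big||k|^2-\omega\big|\le Ch^2|k|^4,\qquad 0\le1-\chi\le1-\chi^2\le Ch^2|k|^2 .
$$

Thus $|\hat G-\hat G_h|\le Ch^2$ on $\Omega$. Outside $\Omega$, we have $\int_{\Omega^c}\hat G^2\le Ch^2$. The identity $\sum_{j\in\mathbb Z^2}\chi(k+2\pi j/h)^2=1$ gives

$$
\int_{\Omega^c}\hat G_h^2=\int_\Omega\frac{1-\chi^2}{(1+\omega)^2}\le Ch^2\ln(1/h).
$$

Therefore $\|G-G_h\|_2\le C\sqrt h$. Plancherel's theorem also gives $\|G(\cdot+z)-G\|_2\le C\sqrt h$ for $|z|\le h$.

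Let $K$ be either of these two differences. Splitting its integral at radius $t=h^{-1/6}$ gives $\|K\|_1\le Ct\|K\|_2+Ct^{-2}\le Ch^{1/3}$. Gaussian moment bounds and Minkowski's inequality then give, at every point,

$$
\big\|K*(\sqrt{4\pi}\,\mathcal W-g)\big\|_{L^q}\le C\kappa\sqrt{qd}\,h^{1/3}. \tag{15}
$$

**An approximate lattice solution.** Let $[z]$ be the site nearest to $z$. By (14) and (15),

$$
\|g(z)-g([z])\|_{L^q}\le C\kappa^2\sqrt{qd}\,h^{1/3}.
$$

On $h\mathbb Z^2$, set $\xi_b=\mathcal W(\text{cell of }b)/h$ and $y=G_h*\big(\sqrt{4\pi}\,\mathcal W-g([\cdot])\big)$. The last two displays give $\|y_b-\Phi(b)\|_{L^q}\le C\kappa^2\sqrt{qd}\,h^{1/3}$.

Moreover, $(1-\Delta_h)y=\zeta-g$. So $y$ solves (3) with residual $\varrho=\nabla f(y)-\nabla f(\Phi)$, and

$$
\|\varrho_b\|_{L^q}\le C\kappa^3\sqrt{qd}\,h^{1/3}.
$$

**Comparison with the minimizer.** On the torus, apply (13) to $x^V$ and the zero field. All sites have the same law, so $\|x_b^V\|_{L^q}\le\|\zeta_b\|_{L^q}\le C\sqrt{qd}/h$.

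Take a box of radius $s\ge3\ln(1/h)$ about $a$ that fits in the torus, and identify its noise with the planar noise. Lemma 4(b) gives

$$
\|x_a^V-y_a\|_{L^q}\le C\kappa^3\sqrt{qd}\,\big(h^{1/3}+h^{-1}e^{-s/2}\big)\le C\kappa^3\sqrt{qd}\,h^{1/3}.
$$

Since $\Phi(a)\sim p_V$, the proposition follows. ∎

## C Supporting Proofs for Annealing

*Proof of Lemma 6.* Let $X=\frac12|\theta|^2-\mathbb E_{p_\lambda}\frac12|\theta|^2$ and $\tau=\lambda-\lambda'$. Jensen's inequality gives $p_{\lambda'}\le e^{\tau X}p_\lambda$.

For $0\le t\le\lambda/2$, the Poincaré inequality for the strongly log-concave law $p_{\lambda-t}$ gives

$$
\frac{d^2}{dt^2}\ln\mathbb E_{p_\lambda}e^{tX}=\mathrm{Var}_{p_{\lambda-t}}(X)\le\frac{2D^2}\lambda .
$$

Since $q\tau\le\min\{\lambda/2,\sqrt\lambda/(2D)\}$, it follows that $\mathbb E_{p_\lambda}e^{q\tau X}\le e^{1/4}$. Splitting according to whether $e^{\tau X}\le2$, we obtain

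$$
p_{\lambda'}(E)\le2p_\lambda(E)+2^{1-q}\,\mathbb E_{p_\lambda}e^{q\tau X}\le2p_\lambda(E)+\eta. \qquad ∎
$$

*Proof of Lemma 7.* Write $p=p_V$ and $T_\theta(y)=V(\theta)+\langle\nabla V(\theta),y-\theta\rangle$. By Markov's inequality, there is $\theta_0\in A$ with $|\theta_0|\le2D$. Since $T_\theta(\theta_0)\le V(\theta_0)$,

$$
T_\theta(y)\le T_{\theta_0}(y)+2|\theta-\theta_0|\,|y-\theta_0|.
$$

Consequently, for all $\theta$ and all $y\in\mathbb B$,

$$
W(y)\ge T_\theta(y)-6R\,|\theta-\theta_0|\,\mathbf 1_{A^c}(\theta). \tag{16}
$$

Let $\nu\propto\mathbf 1_{\mathbb B}e^{-W}$, and let $\mathrm t$ be the optimal transport map from $p$ to $\nu$. The entropy $H(\nu)=\int\nu\ln\nu$ is displacement convex, and its subdifferential at $p$ is $\nabla\ln p=-\nabla V\in L^2(p)$ [2, Chapters 9–10]. That is,

$$
H(\nu)\ge H(p)-\mathbb E_p\langle\nabla V(\theta),\mathrm t(\theta)-\theta\rangle .
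$$

Put $y=\mathrm t(\theta)$ in (16), integrate against $p$, and add this inequality. The gradient terms cancel. Cauchy–Schwarz bounds the remaining error, and we get

$$
-\ln\int_{\mathbb B}e^{-W}=\mathbb E_\nu W+H(\nu)\ge\mathbb E_pV+H(p)-CRD\sqrt\eta .
$$

Finally, $\mathbb E_pV+H(p)=-\ln\int e^{-V}$. ∎

## D Supporting Proofs for the Particle Algorithm

*Proof of Lemma 8.* The potential of $\nu_y$ is 1-strongly convex and 2-smooth. Its minimizer is within $|\nabla U(y)|\le|y|+2D$ of $y$, so it is admissible with radius $C/\alpha$. By Proposition 5, in $O(\ln(1/\alpha))$ rounds we can draw any fixed polynomial number of samples whose joint law is within total variation $\alpha/2$ of independent draws from $\nu_y$.

Split the samples into disjoint batches, one for each request. At $y+v$, use an unused batch and return

$$
y+v-\frac{\sum_i\theta_ie^{\langle v,\theta_i\rangle}}{\sum_ie^{\langle v,\theta_i\rangle}} .
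$$

The batch is independent of $v$. For the analysis, let $\tilde\theta=\theta-\mathbb E_{\nu_y}\theta$ and $w=e^{\langle v,\tilde\theta\rangle}$. Centering the samples does not change the error of the estimate.

Strong log-concavity gives $\mathbb Ee^{\langle u,\tilde\theta\rangle}\le e^{|u|^2/2}$ for all $u$. For $|v|\le1$ it follows that

$$
\mathbb Ew\ge1,\qquad\mathbb Ew^2\le e^2,\qquad\mathbb E[w^2|\tilde\theta|^2]\le Cd.
$$

By Chebyshev's inequality, a batch of polynomial size estimates $\mathbb E[w\tilde\theta]/\mathbb Ew$ to within $\alpha$, except with probability $\alpha^2/2$. A union bound proves the first claim.

For the last claim, $\mathrm{KL}(\nu_y\|\nu_{y+v})=\ln\mathbb Ew\le|v|^2/2$ for every $v$. Pinsker's inequality finishes the proof. ∎

*Proof of Lemma 9.* Let $x^*$ be the minimizer, $k=\lceil(R/r)^{2/3}\rceil$ and $\ell=\ln N$.

**Outer iteration.** We use the implicit accelerated scheme and Lyapunov function of [19]. Starting from $x=z=0$, define $(x^+,z^+)$ by

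$$
k(x^+-x)=z^+-x^+,\qquad k(z^+-z)=x^+-z^+-\nabla F(x^+).
$$

Put $y=(kx+z)/(k+1)$. Then $x^+-y=(z^+-z)/(k+1)$, and $x^+$ minimizes

$$
P(w)=F(w)+\frac{k(k+1)}2\|w-y\|^2+\frac k2\|w-x\|^2 .
$$

Let $\mathcal L=F(x)-F(x^*)+\frac12\|z-x^*\|^2$, which is initially at most $R^2$. Convexity and the update equations give

$$
\mathcal L^+-\mathcal L\le\frac1k\Big[\langle\nabla F(x^+),x^*-x^+\rangle+\langle z^+-x^*,x^+-z^+\rangle\Big]-\frac12\|z^+-z\|^2 .
$$

The first inner product is at most $F(x^*)-F(x^+)-\frac12\|x^+-x^*\|^2$. The second is at most $\frac12\|x^+-x^*\|^2-\frac12\|z^+-x^*\|^2$. Hence

$$
(1+1/k)\,\mathcal L^++\tfrac12\|z^+-z\|^2\le\mathcal L . \tag{17}
$$

Run $T=\lceil Ck\ell\rceil$ iterations. In each one, compute $x^+$ to accuracy $\alpha'$ and recover $z^+$ from the first update equation. As long as $\mathcal L\le2R^2$, this changes $\mathcal L^+$ by at most $C(\kappa+k)R\alpha'$. Choose $\alpha'=N^{-C}$ so that these changes total at most $\gamma^2/4$.

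By (17) and induction, $\mathcal L\le2R^2$ throughout and $\mathcal L\le\gamma^2/2$ at the end. The final iterate is therefore within $\gamma$ of $x^*$.

Let $e_t=\|x^+-y\|$, where $x^+$ is the exact solution in iteration $t$. Summing (17) gives $\sum_te_t^2\le4R^2/k^2$. Thus

$$
\sum_te_t\le2R\sqrt T/k\le Crk\sqrt\ell . \tag{18}
$$

**Inner iteration.** The function $P$ is 1-strongly convex and $K$-smooth, with $K=\kappa+k^2+2k$. Run gradient descent from $y$ with step $1/K$ and gradient error at most $\alpha=\alpha'/(20K)$. Stop when the estimated gradient has norm at most $\alpha'/2$, which guarantees accuracy $\alpha'$. Use one probe at $y$, and center a new probe at the iterate whenever it leaves the current ball.

Each step $w\mapsto w'$ satisfies

$$
\|w'-x^+\|\le(1-1/K)\|w-x^+\|+\alpha/K .
$$

So the method stops after $O(K\ell)$ steps, and all iterates stay within $\bar e=\max(e_t,\alpha)$ of $x^+$.

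Before stopping, the gradient error is at most a tenth of the estimated gradient norm. Smoothness and convexity then give

$$
P(w)-P(w')\ge\tfrac14\|w'-w\|\,\|\nabla P(w)\|\ge\frac{\|w'-w\|}{4\bar e}\,\big(P(w)-P(x^+)\big).
$$

Thus the gap decays exponentially in the distance travelled, at rate $1/(4\bar e)$. The gap starts at most $K\bar e^2/2$, and it is at least $c\alpha'^2/K$ until the last step. That last step has length at most $2\bar e$. The whole path therefore has length at most $C\bar e\ell$, and it uses at most $1+C\bar e\ell/r$ probes.

By (18), the total number of probes is $O(k\ell^2)$. All their centers have norm $O(R)$, and there are $O(TK\ell)$ gradient evaluations. ∎
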